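# The Controllable Return: The Best Latent Variable That Does Not Count on Luck

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned policies fail in stochastic environments because the return records luck as well as decisions. Dichotomy of control (DoC) conditions instead on a latent variable that carries no information about environment noise. Every such latent gives a consistent policy, but their quality varies widely, and some fit the actions perfectly while offering no improvement over behavior cloning. We ask whether there is a best one, and show that there always is. A single scalar latent has a value distribution that dominates that of every other admissible latent in convex order. We call this distribution the *controllable return*. It solves a Bellman recursion that mixes distributions over actions and averages quantile functions over transitions. It is also the greatest lower bound of all martingale luck corrections of the return. The same latent is optimal for every sampling budget and every level of trajectory coverage. Under realizability it can be learned at the minimax rate, up to a logarithmic factor, with no assumption of near-determinism. For long ergodic episodes it captures asymptotically all the variance of the summed advantages. Under the Markov relaxation of the DoC constraints, a best latent need not exist.

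## 1 Introduction

Return-conditioned supervised learning (RCSL) labels each recorded episode with its return, learns to predict actions from the label, and requests a high label at test time (Chen et al., 2021). In a stochastic environment a high label may reflect a lucky transition that the policy cannot reproduce. Paster et al. (2022) and Yang et al. (2022) therefore replace the return with a latent variable $z$ that reveals nothing about rewards or transitions beyond what the past already reveals. Yang et al. call their method dichotomy of control. They prove that it is *consistent*: the policy conditioned on $z$ earns $V(z)=\mathbb E[R\mid z]$. At test time, DoC samples $K$ latents and acts on the one with the largest value.

Consistency does not determine how well this works. Suppose the environment tosses a fair coin, and the agent then takes either a good action (reward 1) or a bad one (reward 0). In the data, the good action has probability $1/4$ after heads and $3/4$ after tails. Here are two latents, each of which names a deterministic policy.

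| Policy named by $z$ | Value | Probability under latent I | Probability under latent II |
|---|---|---|---|
| good after both | $1$ | $0$ | $1/4$ |
| good after heads only | $1/2$ | $1/4$ | $0$ |
| good after tails only | $1/2$ | $3/4$ | $1/2$ |
| good after neither | $0$ | $0$ | $1/4$ |

Both reproduce the data, are independent of the coin, and predict every action exactly. Latent I never improves on the data, whereas latent II finds the optimal policy in a few samples.

Which latent is best in general? One might expect the answer to depend on $K$, since a large budget favors rare excellent policies and a small budget favors frequent good ones. We prove that there is no such trade-off. In every finite history-dependent environment, and for every behavior policy, one explicit scalar latent is optimal for all $K$ at once. Its value $G^\star$ satisfies

$$
V(z)\ \le_{\rm cx}\ G^\star\ \le_{\rm cx}\ R-L
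$$

for every admissible latent $z$ and every martingale luck correction $L$, and both sides are tight. Thus keeping as much of the return as one can control and subtracting as much luck as one can lead to the same distribution. We use this result to determine what the DoC objective learns, to obtain optimal finite-sample guarantees, and to measure how much of the return is controllable.

## 2 Related Work

**Conditioning in stochastic environments.** The closest works are Yang et al. (2022) and Paster et al. (2022). They introduce independence constraints on the latent and prove consistency, but do not compare the feasible latents. For conditioning on the return itself, Brandfonbrener et al. (2022) prove guarantees under near-determinism, with an $N^{-1/4}$ estimation term and a bias that persists with infinite data. Liu et al. (2025) obtain stitching by conditioning on the largest supported return-to-go, also at rate $N^{-1/4}$. Yang and Zhang (2026) align the conditioning input with a learned critic. Russo (2026) identifies the trust-region problem that success conditioning solves. We optimize over all conditioning variables that satisfy the DoC constraints.

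**Separating skill from luck.** Subtracting a zero-mean term at each chance event is a standard way to evaluate agents (Zinkevich et al., 2006). The same terms are the penalties of information-relaxation duality (Brown et al., 2010). Pan and Schölkopf (2024) identify skill with the sum of advantages. That sum is generally not an admissible label: in the example above, it reveals the coin.

**Quantiles, couplings and codes.** The distributional Bellman equation mixes over both actions and transitions (Bellemare et al., 2017). Quantile averaging has been used to propagate posterior uncertainty (Metelli et al., 2019), and a quantile level serves as an auxiliary state in CVaR control (Chow et al., 2015). Ao et al. (2026) obtain quantile thresholds from a per-state ratio constraint on a surrogate objective. Our ratio constraint is on whole episodes, and our objective is the true value.

Our construction combines three existing ideas. A behavior policy is a mixture of deterministic ones (Kuhn, 1953), which can be indexed by a uniform variable shared across states (Main and Randour, 2022). Comonotone sums are largest in convex order (Meilijson and Nádas, 1979). A symbol sequence can be encoded backward into one number and decoded forward (Duda, 2013). To our knowledge, the recursion below and its extremal properties are new.

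## 3 Preliminaries

**Environment notation.** The sets of states, actions and rewards are finite, and no statistical bound depends on their sizes. At time $t=0,\dots,H$ the agent sees the history $h_t$, starting from a fixed $h_0=s_0$, and chooses $a_t$. The environment draws an *outcome* $o_t=(r_t,s_{t+1})\sim P(\cdot\mid h_t,a_t)$, and $h_{t+1}=h_ta_to_t$. An episode is $\tau=h_{H+1}$. Rewards are nonnegative, and the return $R=\sum_t r_t$ lies in $[0,B]$. A random initial state can be modeled by a forced first action.

A policy $\pi$ has episode law $P_\pi$ and value $J(\pi)$. As in Yang et al., the data law agrees with the environment, so $\mathcal D=P_\mu$ for a history-dependent behavior policy $\mu$. Unless stated otherwise, expectations are under $\mathcal D$, and histories have positive probability under it.

**Admissible latents.** An encoder $q(z\mid\tau)$ defines a latent with values in any standard Borel space. We call $z$ *admissible* if

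$$
\mathrm{MI}(o_t;z\mid h_t,a_t)=0\qquad\text{for all }t. \tag{1}
$$

We constrain the pair $(r_t,s_{t+1})$ jointly, as the contrastive objective of Yang et al. does. Any function of an admissible latent is admissible. Put $\pi_z(a\mid h)=\Pr[a\mid h,z]$ and $V(z)=\mathbb E[R\mid z]$. The chain rule and (1) give $\Pr[\tau\mid z]=P_{\pi_z}(\tau)$, and hence their consistency theorem, $J(\pi_z)=V(z)$ almost surely.

**Luck corrections.** Let $\mathcal L$ be the linear space of sums $L=\sum_t b_t(h_t,a_t,o_t)$ with $\mathbb E[b_t\mid h_t,a_t]=0$. If $z$ is admissible and $L\in\mathcal L$, then $\mathbb E[L\mid z]=0$.

**Convex order.** For bounded random variables, $X\le_{\rm cx}Y$ means $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. Let $Q_X$ be the right-continuous quantile function of $X$, and let $\mathcal W_2(X,Y)=\|Q_X-Q_Y\|_{L^2[0,1]}$ be the Wasserstein distance. We use three standard facts (Rockafellar and Uryasev, 2002; Shaked and Shanthikumar, 2007, §3.A).

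- **(F1)** $I_X(\alpha):=\int_{1-\alpha}^1Q_X(u)\,du=\min_c\{\alpha c+\mathbb E(X-c)_+\}$. In particular, $I_X(\alpha)$ is convex in $X$.
- **(F2)** When $\mathbb EX=\mathbb EY$, the relation $X\le_{\rm cx}Y$ is equivalent to $I_X\le I_Y$. It is also equivalent to $\mathbb E(X-c)_+\le\mathbb E(Y-c)_+$ for all $c$.
- **(F3)** If $X\le_{\rm cx}Y$, Strassen's theorem gives a coupling with $\mathbb E[Y\mid X]=X$. Hence $\mathcal W_2(X,Y)^2\le\operatorname{Var}Y-\operatorname{Var}X$.

## 4 The Controllable Return

### 4.1 Mixing over Actions and Averaging over Outcomes

Let $U$ be uniform on $[0,1)$.

**Definition 1 (Controllable return).** Set $G(\tau,u)=0$ on complete episodes. Working backward, define

$$
G(h,a,u)=\sum_{o=(r,s')}P(o\mid h,a)\,\bigl[r+G(hao,u)\bigr], \tag{2}
$$

$$
G(h,\cdot)=\text{the quantile function of }G(h,a,U),\quad a\sim\mu(\cdot\mid h)\text{ independent of }U. \tag{3}
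$$

Write $G(u)=G(s_0,u)$. The *controllable return* is $G^\star=G(U)$.

All these functions are nondecreasing, right-continuous step functions of $u$. Equation (3) ranks the options available to the agent. Equation (2) carries the same rank into every outcome that the environment might produce.

### 4.2 Encoding and Decoding

**Definition 2 (Coder).** A *coder* $T$ for a policy $\nu$ assigns to each history reachable under $\nu$ a Borel bijection

$$
T_h:\operatorname{supp}\nu(\cdot\mid h)\times[0,1)\to[0,1)
$$

that sends $\nu(\cdot\mid h)\otimes\mathrm{Unif}$ to $\mathrm{Unif}$. A coder for $\mu$ is *sorted* if

$$
G(h,T_h(a,u))=G(h,a,u)\qquad\text{for all }h,a,u. \tag{4}
$$

Sorted coders exist. Cut each $\{a\}\times[0,1)$ into half-open intervals on which $G(h,a,\cdot)$ is constant, and shrink each interval by the factor $\mu(a\mid h)$. Then lay all the pieces end to end in increasing order of value.

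> **Algorithm 1: Labeling and acting with a coder $T$**
>
> **Encode** an episode. Draw an independent uniform seed $u_{H+1}$. For $t=H,\dots,0$, set $u_t=T_{h_t}(a_t,u_{t+1})$. Output the *code* $u_0$.
>
> **Decode** a code $u_0$. For $t=0,\dots,H$, set $(a_t,u_{t+1})=T_{h_t}^{-1}(u_t)$, take action $a_t$, and observe $o_t$.

For $\alpha\in(0,1]$, let $\pi^T_\alpha$ be the policy that draws $u_0$ uniformly from $[1-\alpha,1)$ and decodes it. Every coder for $\mu$ satisfies (1) exactly (Lemma 10), so the constraint needs no contrastive penalty.

**Computation.** If $P$ and $\mu$ are Markov, $G(h_t,\cdot)$ depends only on $(t,s_t)$, and the decoder needs one scalar of memory. Given such a model, round (2) down to a multiple of $\eta/(H+1)$ before each sort. Each function then has at most $1+B(H+1)/\eta$ steps, so the recursion takes polynomially many arithmetic operations. Both (2) and (3) are monotone and commute with adding constants, so the rounded solution is at least $G-\eta$. By backward induction, decoding earns at least the rounded solution. The loss is therefore at most $\eta$ for every code.

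## 5 Optimality Guarantees for the Controllable Return

Our main result characterizes $G^\star$ from both sides.

**Theorem 3.** *The following hold for every environment and behavior policy.*

*(a) For every admissible $z$ and every $L\in\mathcal L$, we have $V(z)\le_{\rm cx}G^\star\le_{\rm cx}R-L$.*

*(b) The code $u_0$ of a sorted coder is uniform and admissible, determines each action from the history, and has $V(u_0)=G(u_0)$. Hence the label $g=G(u_0)$ is admissible, has the law of $G^\star$, and satisfies $J(\pi_g)=g$.*

*(c) For every real $c$, $\ \min_{L\in\mathcal L}\mathbb E(R-L-c)_+=\mathbb E(G^\star-c)_+$. Hence any $X$ with $X\le_{\rm cx}R-L$ for all $L\in\mathcal L$ satisfies $X\le_{\rm cx}G^\star$.*

The proof is in Appendix A.

**Optimal inference.** One latent is therefore optimal for all budgets and coverage levels. Define

$$
J_\alpha=\frac1\alpha\int_{1-\alpha}^1G(u)\,du .
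$$

**Theorem 4.** *Let $T$ be a sorted coder.*

*(a) Draw $K$ independent copies of an admissible latent and act on one of them. Over all admissible latents and selection rules, the largest expected value is $\int_0^1Ku^{K-1}G(u)\,du$. It is attained by decoding the largest of $K$ uniform codes.*

*(b) For every $\alpha\in(0,1]$, we have $J(\pi^T_\alpha)=J_\alpha=\max\{J(\pi):P_\pi\le\mathcal D/\alpha\}$. Moreover, every policy $\pi$ satisfies*

$$
J_\alpha\ \ge\ J(\pi)-B\sum_\tau\bigl(P_\pi(\tau)-\mathcal D(\tau)/\alpha\bigr)_+ . \tag{5}
$$

The proof is in Appendix B. Part (b) extends percentile behavior cloning to stochastic environments. Cloning the top $\alpha$ fraction of episodes, ranked by their codes, gives the best policy that the data cover at level $\alpha$.

**What DoC training finds.** DoC minimizes a policy loss $\mathbb E\sum_t-\log\pi(a_t\mid h_t,z)$ subject to (1). It adds a value loss $\mathbb E(\hat V(z)-R)^2$, introduced to rank samples at test time. Its remaining term trains only the prior. The next result shows that the value loss is what selects a good latent.

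**Theorem 5.** *(a) Subject to (1), the minimum of the policy loss plus the value loss is $\operatorname{Var}R-\operatorname{Var}G^\star$. At every minimizer, $V(z)$ has the law of $G^\star$.*

*(b) Suppose $z$ is admissible and $\hat V$ has value loss $\operatorname{Var}R-\operatorname{Var}G^\star+\varepsilon^2$. Rank $K$ independent copies of $z$ by $\hat V$ and follow $\pi_z$ for the highest. The expected value is within $\sqrt{5K}\,\varepsilon$ of the optimum in Theorem 4(a).*

*(c) Suppose $a_0$ is forced, and put $\kappa=\sum_oP(o\mid s_0,a_0)^2$. Some admissible latent has zero policy loss and best-of-$K$ value at most $J(\mu)+B\sqrt{\kappa\log(K)/2}$ for all $K$.*

The proof is in Appendix C. By (c), whenever the initial state is diffuse, the policy loss alone has a global minimizer that barely improves on behavior cloning.

**Learning from finite data.** Suppose now that $P$ and $\mu$ are unknown and that we observe $N$ independent episodes.

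**Assumption 6 (Realizability).** We are given a finite class $\mathcal T$ of coders, each with its own policy $\nu_T$. The class contains a sorted coder for $\mu$.

Fix $\delta\in(0,1)$, and put

$$
\ell=\log\frac{4N|\mathcal T|}{\delta},\qquad 
\Gamma=\{k/N:k\in\mathbb N,\ \ell\le k\le N\},\qquad 
\varepsilon_\alpha=B\sqrt{\frac{\ell}{\alpha N}} .
$$

> **Algorithm 2: Selecting a coder**
>
> 1. Discard $T$ if the total log-likelihood of the observed actions under $\nu_T$ is more than $\ell$ below the best in $\mathcal T$.
> 2. Encode the episodes with each surviving $T$, obtaining codes $u^T_1,\dots,u^T_N$. Set $\hat J_T(\alpha)=\frac1{\alpha N}\sum_iR(\tau_i)\mathbf 1[u^T_i\ge1-\alpha]$.
> 3. Return a survivor $\hat T$ with $\hat J_{\hat T}(\alpha)\ge\hat J_T(\alpha)-26\varepsilon_\alpha$ for all survivors $T$ and all $\alpha\in\Gamma$. If there is none, return any survivor.

**Theorem 7.** *Under Assumption 6, with probability at least $1-\delta$, simultaneously for all $\alpha\in\Gamma$,*

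$$
J(\pi^{\hat T}_\alpha)\ \ge\ \max_{\pi:\,P_\pi\le\mathcal D/\alpha}J(\pi)-48\,\varepsilon_\alpha,
\qquad
\bigl|\hat J_{\hat T}(\alpha)-J(\pi^{\hat T}_\alpha)\bigr|\le11\,\varepsilon_\alpha .
$$

*Conversely, let $1/N\le\alpha\le1/2$. For every learner, some instance satisfying Assumption 6 with $|\mathcal T|=2$ makes its expected shortfall from $J_\alpha$ at least $B/(32\sqrt{\alpha N})$.*

The proof is in Appendix D. For comparison, consider an environment within $\epsilon$ of deterministic, with return coverage $\alpha_f$. The bound of Brandfonbrener et al. (2022, Corollary 4) then has a bias of order $\epsilon H^2/\alpha_f$ and an estimation term proportional to $H^2\alpha_f^{-1}N^{-1/4}$. Theorem 7 has no bias at any noise level, and the horizon enters only through $B$ and $|\mathcal T|$. The hypothesis classes differ, since ours consists of coders.

**How much of the return is controllable.** Define the advantages, their sum and their variances by

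$$
A_t=\mathbb E[R\mid h_t,a_t]-\mathbb E[R\mid h_t],\quad S=\sum_tA_t,\quad \sigma_t^2=\mathbb E[A_t^2\mid h_t],\quad\sigma^2=\mathbb ES^2=\sum_t\mathbb E\sigma_t^2 .
$$

Although $S$ need not be admissible, it governs the spread of $G^\star$.

**Theorem 8.** *We have $G^\star\le_{\rm cx}J(\mu)+S$, and*

$$
\tfrac12\sup_{\lambda>0}\lambda\Pr[|S|\ge\lambda]\ \le\ \mathbb E|G^\star-J(\mu)|\ \le\ \mathbb E|S| . \tag{6}
$$

*With $\Delta=\mathbb E\bigl|\sum_t\sigma_t^2-\sigma^2\bigr|+2\bigl(\sum_t\mathbb EA_t^4\bigr)^{1/2}$, we also have*

$$
\sigma^2-\Delta\le\operatorname{Var}G^\star\le\sigma^2,
\qquad
\mathcal W_2\bigl(G^\star,\mathcal N(J(\mu),\sigma^2)\bigr)\le2\sqrt\Delta . \tag{7}
$$

The proof is in Appendix E. It uses an entire Brownian path as an admissible latent.

**Markov constraints.** In Markov environments, Yang et al. also prove consistency under weaker constraints that condition only on $(s_t,a_t)$. Call $z$ *Markov-admissible* if $\mathrm{MI}(o_t;z\mid s_t,a_t)=0$ for all $t$. The existence of a best latent does not survive this relaxation.

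**Theorem 9.** *There are a Markov environment and a history-dependent behavior policy for which the value distributions of Markov-admissible latents have no greatest element in convex order.*

The counterexample is in Appendix F.

## 6 Examples

**Deterministic environments.** Equations (2) and (4) give $G(h_t,u_t)=r_t+G(h_{t+1},u_{t+1})$. Thus $G(h_t,u_t)$ is the observed return-to-go, and we recover the labels of the Decision Transformer.

**Bernoulli bandit.** In the bandit studied by Yang et al., the arm with mean $1-p$ is pulled with probability $p<1/2$, and the other arm has mean $p$. Conditioning on reward 1 earns $1/2$. Here $G(u)=p+(1-2p)\mathbf 1[u\ge1-p]$, so the optimal best-of-$K$ value is $1-p-(1-2p)(1-p)^K$.

**The coin example.** In Section 1, $G(u)=\frac12\mathbf 1[u\ge\frac34]+\frac12\mathbf 1[u\ge\frac14]$, so latent II is optimal. We have $\operatorname{Var}G^\star=1/8$ and $\sigma^2=3/16$. One third of the advantage variance is out of reach of every admissible latent.

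**Long ergodic episodes.** Fix a finite time-homogeneous MDP with rewards in $[0,1]$ and a stationary $\mu$ whose state chain is irreducible and aperiodic. Geometric mixing bounds the span of the value function, and hence $|A_t|$, uniformly in $t$ and $H$. Each $\sigma_t^2$ is then a uniformly bounded function of $s_t$. Their covariances decay geometrically, so $\operatorname{Var}\sum_t\sigma_t^2=O(H)$ and $\Delta=O(\sqrt H)$.

Whenever $\sigma^2$ grows linearly in $H$, it follows that $\operatorname{Var}G^\star/\sigma^2\to1$. Since $\|Ku^{K-1}\|_{L^2}\le\sqrt K$, Theorem 4(a) and (7) show that the best value DoC can attain with $K$ samples is

$$
J(\mu)+\sigma\,\mathbb E\max_{k\le K}Z_k+O\bigl(\sqrt K\,H^{1/4}\bigr),
$$

where the $Z_k$ are independent standard normal variables.

## 7 Conclusion

The history-dependent DoC constraints have a canonical optimal solution, which is one-dimensional and is given by a backward recursion. It also marks the limit of the approach: an admissible latent event of probability $\alpha$ can only select a policy whose episode likelihood ratio is at most $1/\alpha$. Methods that stitch trajectories can go beyond this limit. Our results are theoretical, and Algorithm 2 enumerates its class. Training neural coders efficiently is left open.

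# Appendix

## A Proof of Theorem 3

We first show that encoding and decoding describe the same joint law.

**Lemma 10.** *Let $T$ be a coder for $\nu$. Encoding $\tau\sim P_\nu$ gives the same law of $(\tau,u_0)$ as drawing $u_0$ uniformly and decoding it in the environment. If $\nu=\mu$, the code is admissible.*

*Proof.* Consider decoding. We claim that $h_t$ has its law under $P_\nu$, and that $u_t$ is uniform and independent of $h_t$. This holds at $t=0$. If it holds at $t$, then $(a_t,u_{t+1})$ has conditional law $\nu(\cdot\mid h_t)\otimes\mathrm{Unif}$ given $h_t$. Given everything so far, $o_t$ has law $P(\cdot\mid h_t,a_t)$. The claim follows at $t+1$.

Thus $(\tau,u_{H+1})$ has the law of the encoder's input. Each $T_h$ is a bijection, so the encoder recovers $u_0$ from this pair, and the two joint laws agree. During decoding, $o_t$ has law $P(\cdot\mid h_t,a_t)$ given $(u_0,h_t,a_t)$, which is (1). ∎

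The next lemma bounds all admissible latents at once.

**Lemma 11.** *If $z$ is admissible, then $V(z)\le_{\rm cx}G^\star$.*

*Proof.* For a history $h$ at time $t$, let $v(h,z)$ and $v(h,a,z)$ be the conditional expectations of $\sum_{i\ge t}r_i$ given $(h,z)$ and $(h,a,z)$. We prove by backward induction that, conditionally on $h$,

$$
v(h,z)\le_{\rm cx}G(h,U).
$$

Both sides vanish at $t=H+1$.

*Outcome step.* Condition on $(h,a)$, and write $p_o=P(o\mid h,a)$. By (1), $z$ is independent of $o$. This has two consequences. First,

$$
v(h,a,z)=\sum_op_oX_o,\qquad X_o=r+v(hao,z).
$$

Second, $z$ has the same law given $(h,a)$ as given $hao$. The induction hypothesis therefore gives $X_o\le_{\rm cx}Y_o:=r+G(hao,U)$. By (F1) and (F2),

$$
I_{\sum_op_oX_o}\le\sum_op_oI_{X_o}\le\sum_op_oI_{Y_o}=I_{\sum_op_oY_o}.
$$

The equality holds because the $Y_o$ are nondecreasing functions of the same $U$. The two sums have equal means, so (F2) and (2) give $v(h,a,z)\le_{\rm cx}G(h,a,U)$.

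*Action step.* We have $v(h,z)=\mathbb E[v(h,a_t,z)\mid h,z]$. For convex $\phi$, Jensen's inequality, the outcome step and (3) give

$$
\mathbb E[\phi(v(h,z))\mid h]\le\sum_a\mu(a\mid h)\,\mathbb E[\phi(v(h,a,z))\mid h,a]\le\sum_a\mu(a\mid h)\,\mathbb E\phi(G(h,a,U))=\mathbb E\phi(G(h,U)).
$$

Taking $h=s_0$ proves the lemma. ∎

Call a function $m(\tau)$ *balanced* if $\mathbb E[m\mid h_t,a_t,o_t]=\mathbb E[m\mid h_t,a_t]$ for all $t$. A balanced $m$ has $\mathbb E[mL]=0$ for all $L\in\mathcal L$. The converse follows by taking $L$ to be the difference of these two conditional expectations at a single time $t$.

**Lemma 12.** *Let $m$ be balanced, with values in $[0,1]$ and mean $\alpha$. Then $\mathbb E[m(R-c)]\le\mathbb E(G^\star-c)_+$ for all $c$, and $\mathbb E[mR]\le I_{G^\star}(\alpha)$.*

*Proof.* Draw $z\sim\mathrm{Bernoulli}(m(\tau))$. Balance says exactly that $z$ is admissible. By Lemma 11,

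$$
\mathbb E[m(R-c)]=\mathbb E[z(V(z)-c)]\le\mathbb E(V(z)-c)_+\le\mathbb E(G^\star-c)_+ .
$$

For the second claim, add $\alpha c$ and minimize over $c$ using (F1). ∎

### A.1 Theorem Proof

*Part (b).* By Lemma 10, the sorted code is uniform and admissible, and the actions are those of the decoder. If $T_h^{-1}(u)=(a,u')$, then (4) and (2) give

$$
G(h,u)=\sum_oP(o\mid h,a)\,[r+G(hao,u')].
$$

By backward induction, $G(h,u)$ is the expected remaining reward when decoding from $(h,u)$. Hence $V(u_0)=G(u_0)$. The label $g$ is a function of $u_0$, so it is admissible, and $J(\pi_g)=\mathbb E[R\mid g]=g$.

*Part (a).* The first inequality is Lemma 11. For the second, $\mathbb E[R-L\mid u_0]=G(u_0)$, and Jensen's inequality applies.

*Part (c).* There are finitely many episodes, so linear programming duality gives

$$
\min_{L\in\mathcal L}\mathbb E(R-L-c)_+
=\min_{L\in\mathcal L}\ \max_{0\le m\le1}\mathbb E[m(R-L-c)]
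=\max_{\substack{0\le m\le1\\ m\text{ balanced}}}\mathbb E[m(R-c)],
$$

with both extrema attained. The right side is at most $\mathbb E(G^\star-c)_+$ by Lemma 12. The left side is at least this quantity by (a). The last assertion follows from (F2). ∎

## B Proof of Theorem 4

*Part (a).* By consistency, no selection rule earns more than $\mathbb E\max_kV(z_k)$. The maximum is convex in each argument. By Lemma 11, replacing the independent variables $V(z_k)$ one at a time by independent copies $G(U_k)$ cannot decrease its expectation. Finally, $\max_kG(U_k)=G(\max_kU_k)$, and $\max_kU_k$ has density $Ku^{K-1}$. Theorem 3(b) gives attainment.

*Part (b).* By Lemma 10, $P_{\pi^T_\alpha}$ is $\mathcal D$ conditioned on the event $\{u_0\ge1-\alpha\}$, which has probability $\alpha$. Hence $P_{\pi^T_\alpha}\le\mathcal D/\alpha$, and $J(\pi^T_\alpha)=J_\alpha$ by Theorem 3(b). It remains to prove (5), which implies maximality.

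On histories in the support of $\mathcal D$, define

$$
\rho_t=\alpha\prod_{i<t}\frac{\pi(a_i\mid h_i)}{\mu(a_i\mid h_i)},\qquad y_t=\min(\rho_t,1).
$$

Since $\mathbb E[\rho_{t+1}\mid h_t]\le\rho_t$, we have $\mathbb E[y_{t+1}\mid h_t]\le y_t$. We construct a martingale $m_t$ with $y_t\le m_t\le1$. Set $m_0=\alpha$ and

$$
m_{t+1}=y_{t+1}+\lambda(h_t)\,(1-y_{t+1}),
$$

where $\lambda(h_t)\in[0,1]$ is chosen so that $\mathbb E[m_{t+1}\mid h_t]=m_t$. This is possible because the conditional mean is at most $y_t\le m_t$ at $\lambda=0$ and equals $1\ge m_t$ at $\lambda=1$.

Let $m=m_{H+1}$. Then $\mathbb E[m\mid h_{t+1}]=m_{t+1}$, which depends only on $(h_t,a_t)$. So $m$ is balanced, with mean $\alpha$. By Lemma 12 and $0\le R\le B$,

$$
\alpha J_\alpha\ge\mathbb E[mR]\ge\mathbb E[y_{H+1}R]=\sum_\tau\min\{\alpha P_\pi(\tau),\mathcal D(\tau)\}R(\tau)\ge\alpha J(\pi)-B\sum_\tau\bigl(\alpha P_\pi(\tau)-\mathcal D(\tau)\bigr)_+ .
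$$

Dividing by $\alpha$ gives (5). ∎

## C Proof of Theorem 5

*Part (a).* For admissible $z$, put

$$
e_1^2=\mathbb E(\hat V(z)-V(z))^2,\qquad e_2^2=\operatorname{Var}G^\star-\operatorname{Var}V(z).
$$

Lemma 11 and (F3) give $e_2^2\ge\mathcal W_2(V(z),G^\star)^2\ge0$. By orthogonality of conditional expectation,

$$
\mathbb E(\hat V(z)-R)^2=\operatorname{Var}R-\operatorname{Var}G^\star+e_1^2+e_2^2 .
$$

The policy loss is nonnegative. The sorted code, with its decoder and $\hat V=G$, makes the policy loss, $e_1$ and $e_2$ all zero. Every minimizer therefore has $e_2=0$, so $V(z)$ has the law of $G^\star$.

*Part (b).* The selected latent has value at least $\max_kV(z_k)-2\max_k|\hat V(z_k)-V(z_k)|$. The last maximum has expectation at most $\sqrt K e_1$. By Cauchy–Schwarz,

$$
\mathbb E\max_kV(z_k)=\int_0^1Ku^{K-1}Q_{V(z)}(u)\,du\ \ge\ \int_0^1Ku^{K-1}G(u)\,du-\sqrt K e_2 .
$$

Since $e_1^2+e_2^2=\varepsilon^2$, the total loss is at most $\sqrt K(2e_1+e_2)\le\sqrt{5K}\,\varepsilon$.

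*Part (c).* Let $z=(u^o)_o$ consist of independent uniform variables, one for each first outcome. After observing $o_0=o$, decode the rest of the episode from $u^o$ with any coder for $\mu$. By the argument of Lemma 10, the episode has law $\mathcal D$ and $z$ is admissible. The policy loss is zero.

Now $V(z)=\sum_oP(o\mid s_0,a_0)X_o$, where $X_o\in[0,B]$ depends only on $u^o$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(V(z)-J(\mu))}\le e^{\lambda^2B^2\kappa/8}$. Hence, for all $\lambda>0$,

$$
\mathbb E\max_kV(z_k)-J(\mu)\le\frac{\log K}{\lambda}+\frac{\lambda B^2\kappa}{8}.
$$

Optimizing over $\lambda$ completes the proof. ∎

## D Proof of Theorem 7

We control the behavior model in Hellinger distance between episode laws, following the analysis of behavior cloning by Foster et al. (2024). Let $T^\star\in\mathcal T$ be sorted. Write $p=\mathcal D$, $p_T=P_{\nu_T}$ and $d_T^2=\sum_\tau(\sqrt{p_T(\tau)}-\sqrt{p(\tau)})^2$.

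**Step 1: The likelihood test.** Let $\Lambda_T=\prod_ip_T(\tau_i)/p(\tau_i)$. The environment factors cancel, so this is the ratio of action likelihoods. We have

$$
\mathbb E\Lambda_T\le1,\qquad\mathbb E\sqrt{\Lambda_T}=(1-d_T^2/2)^N\le e^{-Nd_T^2/2}.
$$

By Markov's inequality, outside an event of probability at most $2|\mathcal T|e^{-\ell}$, every $T$ satisfies $\log\Lambda_T\le\ell$ and $\log\Lambda_T\le2\ell-Nd_T^2$. The first bound shows that $T^\star$ survives. Every survivor has $\log\Lambda_T\ge-\ell$, so the second gives

$$
d_T^2\le3\ell/N. \tag{8}
$$

**Step 2: The value estimates.** Fix $T$ satisfying (8), which is a nonrandom condition, and fix $\alpha\in\Gamma$. Then $d_T\le\sqrt{3\alpha}$. Let $f=R\,\mathbf 1[u^T\ge1-\alpha]$, viewed as a function of the episode and its seed, and set $f=0$ where $p_T=0$. Norms below are $L^2$ norms for counting measure on episodes times Lebesgue measure on seeds.

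By Lemma 10, $\mathbb E_{p_T}f=\alpha J(\pi^T_\alpha)$ and $\|f\sqrt{p_T}\|\le B\sqrt\alpha$. The triangle inequality gives

$$
\|f\sqrt p\|\le B\sqrt\alpha+Bd_T\le(1+\sqrt3)B\sqrt\alpha .
$$

By Cauchy–Schwarz and (8),

$$
|\mathbb E_pf-\mathbb E_{p_T}f|\le d_T\bigl(\|f\sqrt p\|+\|f\sqrt{p_T}\|\bigr)\le\sqrt3\,(2+\sqrt3)\,\alpha\varepsilon_\alpha\le6.5\,\alpha\varepsilon_\alpha .
$$

By Bernstein's inequality, with probability at least $1-2e^{-\ell}$, the sample mean of $f$ differs from $\mathbb E_pf$ by at most

$$
\|f\sqrt p\|\sqrt{2\ell/N}+B\ell/(3N)\le4.2\,\alpha\varepsilon_\alpha .
$$

Therefore

$$
|\hat J_T(\alpha)-J(\pi^T_\alpha)|\le11\varepsilon_\alpha. \tag{9}
$$

A union bound over $T$ and $\alpha$, together with Step 1, gives total failure probability at most $(2+2N)|\mathcal T|e^{-\ell}\le\delta$.

**Step 3: One coder serves all levels.** By Lemma 10, $\alpha P_{\pi^T_\alpha}=m\,p_T$ for some $m(\tau)\in[0,1]$ with $\sum_\tau m\,p_T=\alpha$. Hence

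$$
\sum_\tau(m\,p_T-p)_+\le\sum_\tau m\,(p_T-p)_+\le2\sum_\tau m\sqrt{p_T}\,\bigl|\sqrt{p_T}-\sqrt p\bigr|\le2\sqrt\alpha\,d_T .
$$

By (5) and (8), every survivor has $J(\pi^T_\alpha)\le J_\alpha+4\varepsilon_\alpha$. With (9), this gives $\hat J_T(\alpha)\le J_\alpha+15\varepsilon_\alpha$. Also $\hat J_{T^\star}(\alpha)\ge J_\alpha-11\varepsilon_\alpha$. So $T^\star$ meets the condition in the last line of Algorithm 2, and the returned coder therefore meets it too. It follows that

$$
J(\pi^{\hat T}_\alpha)\ge\hat J_{\hat T}(\alpha)-11\varepsilon_\alpha\ge\hat J_{T^\star}(\alpha)-37\varepsilon_\alpha\ge J_\alpha-48\varepsilon_\alpha .
$$

Theorem 4(b) identifies $J_\alpha$ with the stated maximum.

**Step 4: The lower bound.** We use the standard two-point argument. In a two-armed bandit, arm 0 pays $B/2$. Arm 1 pays $B$ with probability $1/2\pm\gamma$ and otherwise pays 0, where $\gamma=1/(8\sqrt{\alpha N})$. Let $\mu(1)=\alpha$, and let $\mathcal T$ contain a sorted coder for each sign. Both deterministic policies satisfy $P_\pi\le\mathcal D/\alpha$, so $J_\alpha$ is the optimal value.

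The KL divergence between the two sample laws is

$$
2N\alpha\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16N\alpha\gamma^2=\frac14 .
$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Under one of the signs, the learned policy thus pulls the wrong arm with probability at least $1/4$. Its expected shortfall is at least $B\gamma/4$. ∎

## E Proof of Theorem 8

We use two classical results.

- **Burkholder (1979).** Let $M$ be a finite martingale starting at zero, and let $M'$ be its transform by a predictable sequence in $[-1,1]$. Then $\lambda\Pr[|M'_n|\ge\lambda]\le2\,\mathbb E|M_n|$ for all $\lambda>0$.
- **Skorokhod embedding** (Kallenberg, 2002, Chapter 14). Let $X$ be bounded and centered, and let $W$ be a Brownian motion. There is a random pair $x\le0\le y$, independent of $W$, such that the hitting time $\theta$ of $\{x,y\}$ satisfies $W_\theta\overset d=X$, $\mathbb E\theta=\mathbb EX^2$ and $\mathbb E\theta^2\le4\,\mathbb EX^4$.

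**The upper bounds.** Telescoping gives the decomposition used by Pan and Schölkopf (2024):

$$
R-J(\mu)-S=\sum_t\bigl(\mathbb E[R\mid h_{t+1}]-\mathbb E[R\mid h_t,a_t]\bigr)\in\mathcal L. \tag{10}
$$

Theorem 3(a) yields $G^\star\le_{\rm cx}J(\mu)+S$. This implies $\mathbb E|G^\star-J(\mu)|\le\mathbb E|S|$ and $\operatorname{Var}G^\star\le\sigma^2$.

**The lower bound in (6).** A centered variable has $\mathbb E|X|=2\mathbb EX_+$. By (10) and Theorem 3(c) with $c=J(\mu)$,

$$
\mathbb E|G^\star-J(\mu)|=\min_{L\in\mathcal L}\mathbb E|S+L| .
$$

Reveal $a_0,o_0,a_1,o_1,\dots$ one at a time. Then $S+L$ is the last value of a martingale with increments $A_0,b_0,A_1,b_1,\dots$, and $S$ is its transform by $1,0,1,0,\dots$. Burkholder's inequality completes the proof of (6).

**A Brownian latent.** Let $z=(W,\xi_0,\dots,\xi_H)$, where $W$ is a Brownian motion and the $\xi_t$ are independent pairs of independent uniform seeds. Independently of $z$, draw a table $\omega$ with one independent outcome from $P(\cdot\mid h,a)$ for each pair $(h,a)$. Set $\theta_0=0$ and generate an episode by repeating the following steps.

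1. Use the first seed in $\xi_t$ to draw the Skorokhod pair for the law of $A_t$ given $h_t$. Let $\theta_{t+1}$ be the first time $s\ge\theta_t$ at which $W_s-W_{\theta_t}$ hits this pair.
2. Use the second seed to draw $a_t$ from $\mu(\cdot\mid h_t)$ conditioned on $A_t=W_{\theta_{t+1}}-W_{\theta_t}$.
3. Read $o_t$ from the table.

The $\theta_t$ are stopping times for the filtration generated by $\omega$, all the seeds, and $W$ up to the current time. The process $W$ is a Brownian motion in this filtration. Let $\mathcal G_t=\sigma(h_t,\theta_0,\dots,\theta_t)$. The pair $\xi_t$ is independent of $\mathcal G_t$. By the strong Markov property, the increments of $W$ after $\theta_t$ are independent of $(\mathcal G_t,\xi_t)$. Given $\mathcal G_t$, the action therefore has law $\mu(\cdot\mid h_t)$, and

$$
\mathbb E[\theta_{t+1}-\theta_t\mid\mathcal G_t]=\sigma_t^2,\qquad\mathbb E(\theta_{t+1}-\theta_t)^2\le4\,\mathbb EA_t^4 .
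$$

The event $\{h_t=h,\ a_t=a\}$ depends only on $z$ and on table entries for earlier times. So $o_t$ has law $P(\cdot\mid h_t,a_t)$ given $(z,h_t,a_t)$. Hence the episode has law $\mathcal D$, and the conditional law of $z$ given $\tau$ is an admissible encoder.

**Proof of (7).** Put $\theta=\theta_{H+1}$, so that $S=W_\theta$. The variables $\theta_{t+1}-\theta_t-\sigma_t^2$ are martingale differences with second moments at most $4\mathbb EA_t^4$. The triangle inequality and Cauchy–Schwarz give $\mathbb E|\theta-\sigma^2|\le\Delta$. By the Itô isometry,

$$
\mathbb E(S-W_{\sigma^2})^2=\mathbb E|\theta-\sigma^2|\le\Delta. \tag{11}
$$

By (10), $V(z)=J(\mu)+\mathbb E[S\mid z]$. Since $W_{\sigma^2}$ is a function of $z$,

$$
\sigma^2-\operatorname{Var}V(z)=\mathbb E\bigl(S-\mathbb E[S\mid z]\bigr)^2\le\mathbb E(S-W_{\sigma^2})^2\le\Delta .
$$

Lemma 11 now gives $\operatorname{Var}G^\star\ge\sigma^2-\Delta$. By (F3), $\mathcal W_2(G^\star,J(\mu)+S)\le\sqrt\Delta$. By (11), $\mathcal W_2(S,\mathcal N(0,\sigma^2))\le\sqrt\Delta$. The triangle inequality completes the proof. ∎

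## F Proof of Theorem 9

**Counterexample.** Take $H=3$. The first three actions are forced and earn no reward. The state $s_1=i$ is uniform on $\{1,2,3\}$, the state $s_2$ is fixed, and $s_3=j$ is uniform on a second copy of $\{1,2,3\}$. The last action $a\in\{-1,0,1\}$ earns $1+a$. This environment is Markov. The behavior policy takes $a=w_{ij}$, where

$$
w=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix}.
$$

A latent is Markov-admissible exactly when it is independent of $i$ and, separately, of $j$. Equivalently, the matrix $M_{ij}=3\Pr[i,j\mid z]$ is almost surely doubly stochastic. The value of such a latent is

$$
V(z)=1+\tfrac13(M_{11}+M_{22}-M_{12}-M_{21})\in[\tfrac13,\tfrac53].
$$

The value $5/3$ forces $M_{11}=M_{22}=1$, and the value $1/3$ forces $M_{12}=M_{21}=1$. In both cases $M_{33}=1$.

The latents $z_+=(i-j)\bmod3$ and $z_-=(i+j)\bmod3$ are Markov-admissible. The event $z_+=0$ has probability $1/3$ and value $5/3$. The event $z_-=0$ has probability $1/3$ and value $1/3$.

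Suppose some Markov-admissible $z$ has $V(z)\ge_{\rm cx}V(z_+)$ and $V(z)\ge_{\rm cx}V(z_-)$. Apply the convex functions $(x-\frac53+\epsilon)_+/\epsilon$ and $(\frac13+\epsilon-x)_+/\epsilon$, and let $\epsilon\downarrow0$. This shows that $V(z)$ takes each extreme value with probability at least $1/3$. Then

$$
\tfrac19=\Pr[i=j=3]=\tfrac13\,\mathbb EM_{33}\ge\tfrac13\cdot\tfrac23=\tfrac29,
$$

which is impossible. ∎
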